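# Searching an Unknown Reservoir Costs Exactly One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic infinite-armed bandit, a learner draws coins from a *reservoir* distribution, flips them adaptively, and must return one with a large bias. When the reservoir is unknown, existing upper and lower bounds differ by logarithmic factors, even if it contains only two kinds of coin. We show that the true cost is one logarithm. A knockout tournament on $N$ coins, with match lengths that double each round, uses $N\log_2N$ flips. On every reservoir and at every target level, its success probability is within a factor $1+64B/(N-1)$ of that of the best $B$-flip policy that knows both. Conversely, the efficiencies of any policy at different gap scales obey a Kraft-type inequality. The optimal competitive ratio of $T$ uninformed flips against $B$ informed flips is therefore $\Theta(\min\{1,T/(B\log T)\})$. We also close the gap left by Jamieson, Haas and Recht for the most biased coin problem. With unknown heavy fraction $\alpha$, unknown gap $\varepsilon$ and $H=1/(\alpha\varepsilon^2)$, it suffices to make $O(H\log H+\varepsilon^{-2}\log(1/\delta))$ flips in expectation, and both terms are necessary.

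## 1 Introduction

Many search problems offer more candidates than anyone can evaluate. Crowd workers, radio channels and randomly drawn model configurations are cheap to sample, but each can be judged only through noisy trials. The standard model is an infinite supply of coins whose biases are drawn from a reservoir [2, 3]. The learner must divide its flips between trying new coins and examining promising ones.

The right division depends on the reservoir, which is rarely known. A learner that has found nothing cannot tell whether good coins are rare or only slightly better than the rest. The *most biased coin problem* isolates this difficulty: a fraction $\alpha$ of the coins exceed the others in bias by $\varepsilon$. With known parameters, order $H=1/(\alpha\varepsilon^2)$ flips are necessary and sufficient at constant confidence [4, 16]. With unknown parameters, Jamieson, Haas and Recht [9] obtained $O(H\log H\cdot\log(\log H/\delta))$, against a lower bound of $\Omega(H)$, and asked for an extension to arbitrary reservoirs. Hyperband and its successors [1, 12, 14, 17] give such extensions up to polylogarithmic factors. This leaves a basic question: *how much does a learner lose, reservoir by reservoir, by not being told the reservoir?*

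We show that it loses one logarithmic factor in the budget, and that a very simple algorithm attains this. Pair the coins, flip each once, keep the winners, and repeat with twice as many flips per coin. Theorem 1 compares this tournament directly with every policy, including the Bayes-optimal one. It needs no assumption on the reservoir and allows no slack in the target level.

The matching lower bound comes from a budget constraint. To find a rare coin with advantage $\varepsilon$, a policy must carry many coins to a point where that advantage would be visible. Different dyadic values of $\varepsilon$ require essentially different flips, so the efficiencies at these scales have a bounded sum.

**Contributions.**

1. *A universal tournament (Sections 3.1 and 3.2).* With $O(B\log B)$ flips, it nearly matches the success probability of every informed $B$-flip policy. The same holds for simple regret, up to an additive $O(B^{-1/2})$.
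2. *A Kraft inequality for search (Section 3.3).* The logarithm is necessary. This determines the competitive ratio up to constants for all pairs of budgets.
3. *The most biased coin (Section 4).* We raise the lower bound to $H\log H$, remove the factor $\log(\log H/\delta)$ from the leading term of the upper bound, and characterize the attainable gap-dependent overheads.

## 2 Setup: reservoirs, policies, and the tournament

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants.

**Definition 1 (Reservoir and policy).** A *reservoir* is a probability measure $\nu$ on $(0,1)$. Coins $1,2,\dots$ have hidden i.i.d. biases $\theta_i\sim\nu$. A *policy* $\pi$ with budget $B$ makes at most $B$ flips, choosing each coin from the past outcomes and an independent seed, and then outputs an index $I$. Its success probability at level $m$ and its simple regret are
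$$p_\pi(m)=\mathbb P\{\theta_I\ge m\},\qquad R_\pi=\mathbb E[\theta^\star-\theta_I],$$
where $\theta^\star$ is the supremum of the support of $\nu$.

A policy may revisit coins and may output a coin it never flipped. After relabeling coins in order of first use, it involves only coins $1,\dots,B+1$. We call a policy *informed* when it is chosen with knowledge of $\nu$ and $m$.

**Definition 2 (Competitive ratio).** For integers $T,B\ge2$, let
$$\mathrm{CR}(T,B)=\sup_{\pi'}\ \inf_{\nu,m,\pi}\ \frac{p_{\pi'}(m)}{p_\pi(m)},$$
where $\pi'$ has budget $T$, $\pi$ has budget $B$, and $p_\pi(m)>0$.

**Definition 3 (Doubling tournament).** Draw $N=2^K$ coins, with $K\ge1$. In round $k=0,\dots,K-1$, pair the survivors along a fixed bracket and flip each of them $2^k$ fresh times. In each pair the coin with more heads advances, and ties are broken uniformly. Output the last survivor. We write $p_N(m)$ and $R_N$ for its success probability and simple regret.

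Each round uses $N$ flips, for a total of $N\log_2N$. If the matches are played depth first, the tournament of size $N$ is a prefix of the one of size $2N$. The budget therefore need not be known in advance.

## 3 One tournament for every reservoir and every target

**Theorem 1 (Universal competitiveness).** *Let $\beta=64B/(N-1)$. For every reservoir, every level $m$ and every policy $\pi$ with budget $B$,*
$$p_\pi(m)\le(1+\beta)\,p_N(m).\tag{1}$$
*More precisely, if $p=p_N(m)<1$, then*
$$1-p_\pi(m)\ \ge\ (1-p)\exp\Big(-\frac{\beta p}{1-p}\Big).\tag{2}$$

The tournament does not depend on $m$. Integrating (1) over levels therefore gives the same comparison for the expectation of any nonnegative nondecreasing utility of the selected bias. All proofs are in the appendix.

### 3.1 One integral controls both sides

Write $\rho(x,y)=\sqrt{xy}+\sqrt{(1-x)(1-y)}$ for the Hellinger affinity of two coins, and let $h=1-\rho$. Split the biases into $D=(0,m)$ and $G=[m,1)$, and suppose that both sets have positive mass. Define
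$$\kappa(x,y)=\frac1{1+\frac{N-1}2h(x,y)},\qquad A(x)=\int_D\kappa(x,y)\,\nu(dy),\qquad \omega=\int_G\frac{\nu(dx)}{A(x)}.$$
Here $A(x)$ measures the bad coins that compete with a good coin $x$. A bad coin counts almost fully if $N$ flips cannot distinguish it from $x$. Otherwise it counts in proportion to the flips needed to do so.

**Proposition 2 (The tournament attains odds $\omega$).** *We have $p_N(m)/(1-p_N(m))\ge\omega$.*

**Proposition 3 (No policy does much better).** *Every policy with budget $B$ satisfies $1-p_\pi(m)\ge e^{-\beta\omega}/(1+\omega)$.*

Proposition 2 uses no union bound over rounds. Good coins may be eliminated often, and we track only their share of the survivors. The losses in that share telescope into $A(x)$.

The proposition also gives a bound of a more familiar kind. Since $h(x,y)\ge(x-y)^2/2$, for every $m'\ge m$,
$$1-p_N(m)\le\frac{4}{N-1}\cdot\frac1{\nu([m',1))}\int_D\frac{\nu(dy)}{(m'-y)^2}.\tag{3}$$

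### 3.2 Simple regret

Simple regret is also sensitive to rare, very poor outputs, which (1) does not control. The exponential form (2) lets us compare those as well.

**Theorem 4 (Simple regret).** *If $B\ge1$ and $N\ge2^{12}B$, then for every reservoir and every policy $\pi$ with budget $B$,*
$$R_N\le\Big(1+\frac{CB}N\Big)R_\pi+\frac C{\sqrt N}.$$

### 3.3 Optimality: the logarithm cannot be removed

Consider the reservoir in which a coin is *heavy*, with bias $\frac12+\varepsilon$, with probability $\alpha$, and is fair otherwise. For a policy with budget $T$, let $V(\alpha,\varepsilon)$ be the probability that it outputs a heavy coin. Define its *efficiency* at scale $j$ by
$$\mathrm{eff}_j=\sup_{0<\alpha\le1/2}\frac{V(\alpha,2^{-j})}{\alpha\,4^{-j}\,T}.$$
An informed policy succeeds with constant probability once $\alpha\varepsilon^2T$ is a large constant. Any single scale can thus be given constant efficiency.

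**Theorem 5 (Kraft inequality for search).** *Every policy with budget $T$ satisfies*
$$\sum_{j\ge2:\ 4^j\le T}\mathrm{eff}_j\le730.$$

The sum has order $\log T$ terms, so some scale has efficiency $O(1/\log T)$.

**Corollary 6 (The price of an unknown reservoir).** *For all $T,B\ge2$,*
$$\mathrm{CR}(T,B)=\Theta\Big(\min\Big\{1,\frac{T}{B\log T}\Big\}\Big).$$
*Moreover, no sequence of policies with budgets $o(B\log B)$ has simple regret $O(R_\pi+B^{-1/2})$ uniformly over reservoirs and budget-$B$ policies $\pi$.*

> **Takeaway.** Knowledge of the reservoir is worth a factor $\Theta(\log B)$ in the budget. The doubling tournament never needs more than this, and two kinds of coin already force it.

## 4 The most biased coin with unknown parameters

An *instance* has light coins of bias $\mu$ and heavy coins of bias $\mu+\varepsilon$. A coin is heavy with probability $\alpha\in(0,\frac12]$, and the *hardness* is $H=1/(\alpha\varepsilon^2)$. The algorithm now chooses its own number of flips $\tau$. It is *$\delta$-correct* if, on every instance, it stops almost surely and outputs a heavy coin with probability at least $1-\delta$.

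**Theorem 7 (Sample complexity of the most biased coin).** *Let $\delta\in(0,\frac18]$.*

*(i) Achievability. Fix $q_1\ge q_2\ge\dots\ge0$ with $\sum_jq_j\le1$. There is a $\delta$-correct algorithm that never revisits a coin and satisfies, on every instance,*
$$\mathbb E\tau\le C\Big(H\min\Big\{\log H,\frac1{q_j}\Big\}+\frac{\log(1/\delta)}{\varepsilon^2}\Big),\qquad j=\lceil\log_2(1/\varepsilon)\rceil.$$

*(ii) Both terms are necessary. For every $\delta$-correct algorithm and every $H\ge C$, some instance with $\mu=\frac12$ and hardness $H$ has $\mathbb E\tau\ge cH\log H$. Every instance with $\mu=\frac12$ has $\mathbb E\tau\ge\log(1/\delta)/(12\varepsilon^2)$.*

*(iii) Summability is necessary. Suppose that, for each $j\ge2$, a $\delta$-correct algorithm has $\mathbb E\tau\le g_jH$ when $\mu=\frac12$, $\varepsilon=2^{-j}$ and $\alpha$ is sufficiently small. Then $\sum_{j\ge2}1/g_j\le5840$.*

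The lower bounds allow the algorithm to revisit coins and to know $\mu$. By (i) and (iii), a nondecreasing overhead $O(g_j)$ is attainable as $\alpha\to0$ exactly when $\sum_j1/g_j<\infty$. For example, $\log(1/\varepsilon)\log\log(1/\varepsilon)$ is unattainable, while $\log(1/\varepsilon)(\log\log(1/\varepsilon))^2$ is attainable.

## 5 Related work

**Table 1. Expected flips for the most biased coin.** In the last row, the lower bound $H\log H$ is a worst case over instances of hardness $H$.

| | parameters | upper bound | lower bound |
|---|---|---|---|
| [4, 16] | known | $H+\varepsilon^{-2}\log(1/\delta)$ | $H$ |
| [9] | unknown | $H\log H\cdot\log(\log H/\delta)$ | $H$ |
| **Theorem 7** | unknown | $H\log H+\varepsilon^{-2}\log(1/\delta)$ | $H\log H+\varepsilon^{-2}\log(1/\delta)$ |

**Two kinds of coin.** The random-walk test behind Theorem 7(i) comes from [4, 16]. The idea of running it against an estimated baseline over a growing grid of scales comes from [9]. Our change is in the accounting, which separates the flips spent rejecting coins from those spent confirming one. For a fixed budget $T$, de Heide et al. [5] obtain an error exponent of order $\alpha\varepsilon^2T/\log T$ without knowing the parameters, and their lower bound has no logarithm. Theorem 5 shows that an uninformed policy can fail with constant probability even when $\alpha\varepsilon^2T$ is of order $\log T$.

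**General reservoirs.** Carpentier and Valko [3] study reservoirs with polynomial tails, and Gong and Sellke [8] study high-confidence guarantees for a prescribed quantile. Hyperband [14] runs Successive Halving [11] with many initial population sizes. Katz-Samuels and Jamieson [12] and Zhao et al. [17] prove gap-dependent bounds in the spirit of (3), with further logarithmic factors.

The closest algorithm to ours is that of Aziz, Jamieson and Aslam [1]. They proposed a single halving run with $N$ arms and $N\log_2N$ pulls, and stated guarantees matching Hyperband's up to polylogarithmic factors. We use their schedule with pairwise matches, a classical device in noisy selection [6, 7] that keeps the survivors independent. To our knowledge, the comparison with every informed policy and the sharp overhead are new.

**Lower-bound techniques.** A logarithmic price for dividing effort among unknown scales appears in the universal restart schedules of Luby, Sinclair and Zuckerman [15]. In our setting each flip also carries information about all scales at once, and the proof must show that this does not help. Lemma A.2(c) plays the role of a chain rule for Hellinger distance, in the spirit of Jayram [10]. The $\log(1/\delta)$ lower bound is a standard change of measure [13].

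## 6 Discussion

For coins, the outer loop of Hyperband over population sizes is unnecessary. Intuitively, a match that is too short to be informative merely thins the population at random, so the largest tournament already contains the smaller ones. The proof of Theorem 1 uses only mutual absolute continuity and monotone likelihood ratios in the sum of the observations. It therefore holds with the same constant for Gaussian arms with a common variance.

The results have three limits. The constants are not optimized. Theorem 1 matches success probabilities up to a factor close to one, but does not claim to match exponentially small failure probabilities. Finally, repeated trials of an arm are i.i.d. here, so the biased learning curves of hyperparameter optimization are not covered.

---

# Appendix

Appendix A collects three tools. Appendix B proves Propositions 2 and 3 and Theorems 1 and 4. Appendix C proves Theorem 5 and Corollary 6, and Appendix D proves Theorem 7.

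## A Auxiliary results

**Lemma A.1 (One match).** *Let $y\le x$. In a match with $n$ flips per coin, the coin of bias $y$ wins with probability at most $\frac12\rho(x,y)^{2n}$. Also $\rho(x,y)^2\le1-(x-y)^2$.*

*Proof.* Let $b_x,b_y$ be the two binomial mass functions. The winning probability is
$$\sum_{i>j}b_y(i)b_x(j)+\frac12\sum_ib_y(i)b_x(i).$$
For $i\ge j$ we have $b_y(i)b_x(j)\le b_y(j)b_x(i)$, so the left product is at most the geometric mean of the two. The total is therefore at most $\frac12\big(\sum_i\sqrt{b_x(i)b_y(i)}\big)^2=\frac12\rho^{2n}$.

For the second claim, write $x=\sin^2a$ and $y=\sin^2b$ with $a,b\in(0,\pi/2)$. Then $\rho=\cos(a-b)$ and $x-y=\sin(a-b)\sin(a+b)$. ∎

**Lemma A.2 (A potential for likelihood ratios).** *Let $\varphi(\ell)=(\ell-1)^2/(\ell+1)$, and let $\ell,o,t>0$.*

*(a) $\displaystyle\log\frac{1+o}{1+o\ell}\le\frac{o(1-\ell)}{1+o}+o\,\varphi(\ell)$.*

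*(b) $\displaystyle\frac{\ell}{1+t}\le1+\frac{\varphi(\ell)}t$.*

*(c) If $Z$ is the likelihood ratio of bias $x$ to bias $y$ for one flip, then $\mathbb E_y\varphi(\ell Z)-\varphi(\ell)\le16h(x,y)$.*

*Proof.* We use $(\sqrt\ell-1)^2\le\varphi(\ell)\le2(\sqrt\ell-1)^2$.

(a) Since $\log u\le u-1$, the left side is at most
$$\frac{o(1-\ell)}{1+o\ell}=\frac{o(1-\ell)}{1+o}+\frac{o^2(1-\ell)^2}{(1+o)(1+o\ell)}.$$
Now use $(1+o)(1+o\ell)\ge o(1+\ell)$.

(b) By Cauchy–Schwarz, $\ell=(1+(\sqrt\ell-1))^2\le(1+t)\big(1+(\sqrt\ell-1)^2/t\big)$.

(c) From $\varphi(\ell)=\ell-3+4/(1+\ell)$ and $\mathbb E_yZ=1$,
$$\mathbb E_y\varphi(\ell Z)-\varphi(\ell)=4\,\mathbb E_y\frac{\ell^2(Z-1)^2}{(1+\ell)^2(1+\ell Z)}.$$
Since $(1+\ell)^2(1+\ell Z)\ge\ell^2(1+Z)$, this is at most $4\mathbb E_y\varphi(Z)\le8\mathbb E_y(\sqrt Z-1)^2=16h$. ∎

The third tool is a procedure $\mathrm{Scan}(v,\gamma,L,U)$ for the instances of Section 4. Here $\gamma\in(0,\frac14]$, $L\ge2$, $U$ is a positive integer, and $n=\lceil L/\gamma^2\rceil$. The procedure takes coins one at a time. Let $W_s$ be the number of heads in the current coin's first $s$ flips, minus $vs$. The coin is *discarded* as soon as $W_s\le-1/\gamma$. If it completes $n$ flips without being discarded, it is *accepted* and the scan ends. A new coin is started only while fewer than $U$ flips have been used. A scan thus uses at most $U$ coins and $U+n$ flips.

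**Lemma A.3 (Scanning).** *If $\mu\le v-\gamma$, each light coin is accepted with probability at most $e^{-L/2}$. If also $\mu+\varepsilon\ge v+\gamma$, the scan accepts nothing with probability at most $4/(\alpha\gamma^2U)$, and accepts a light coin with probability at most $2e^{-L/2}/\alpha$.*

*Proof.* An accepted light coin has $W_n>-1/\gamma\ge-n\gamma/2$, whereas $\mathbb EW_n\le-n\gamma$. Hoeffding's inequality bounds the probability by $e^{-n\gamma^2/2}\le e^{-L/2}$.

Now assume both conditions, so that $v<1$. A light coin stops with $W\ge-1/\gamma-1$. By Wald's identity it uses at most $2/\gamma^2$ flips in expectation.

For a heavy coin, $\exp(-4\gamma W_s+2\gamma^2s)$ is a supermartingale by Hoeffding's lemma. By Ville's inequality, the coin is discarded at time $s$ or later with probability at most $e^{-4-2\gamma^2s}$. It is therefore accepted with probability at least $\frac12$. Summing over $s\ge1$, its expected number of flips on the event of a discard is at most $1/(2\gamma^2)$.

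With $U=\infty$, the scan hence examines at most $2/\alpha$ coins in expectation, and spends at most $4/(\alpha\gamma^2)$ expected flips on discarded coins. Markov's inequality and a union bound give the two claims. ∎

Take $v=\mu+\varepsilon/2$, $\gamma=\varepsilon/2$, $L=2\log(4/(\alpha\eta))$ and $U=\lceil8/(\eta\alpha\gamma^2)\rceil$. For $\varepsilon\le\frac12$ and $\eta\in(0,1)$, the lemma shows that
$$\text{an informed policy with at most }66H/\eta\text{ flips succeeds with probability at least }1-\eta.\tag{4}$$

## B The tournament against every policy

### B.1 The survivors' odds telescope (Proposition 2)

*Step 1: The law of a survivor.* After $k$ rounds, the survivors' biases are i.i.d. with some law $\nu_k$, where $\nu_0=\nu$. In round $k$, give each coin a score equal to its number of heads plus an independent uniform variable on $[0,1)$. The larger score wins.

Let $S_z$ be the score of a coin of bias $z$, with density $f_z$. The ratio $f_x/f_y$ is nondecreasing whenever $x\ge y$. Let $S$ and $S_D$ be the scores of coins drawn from $\nu_k$ and from $\nu_k(\cdot\mid D)$. All these scores are independent. With $w_k=d\nu_k/d\nu$ and $F_k=\nu_k(D)$,
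$$w_{k+1}(z)=2w_k(z)\,\mathbb P\{S_z>S\},\qquad F_{k+1}=2F_k\,\mathbb P\{S_D>S\}.\tag{5}$$
By induction, $w_k$ is positive and nondecreasing.

*Step 2: Good opponents only help to separate.* Fix $x\in G$ and put $r_k=\mathbb P\{S_D>S_x\}\le\frac12$. We claim that
$$\mathbb P\{S_x>S\}\ge2(1-r_k)\,\mathbb P\{S_D>S\}.\tag{6}$$

Let $f$ be the density of $S_D$. For $z\in G$, the ratio $f/f_z$ is an average of nonincreasing functions, so $f_z/f$ is nondecreasing. Hence $S$ has density $\Lambda f$, where $\Lambda=F_k+\int_G(f_z/f)\,\nu_k(dz)$ is nondecreasing. The function
$$\Gamma(s)=\frac{\mathbb P\{S_x>s\}}{\mathbb P\{S_D>s\}}=\mathbb E\Big[\frac{f_x}{f}(S_D)\,\Big|\,S_D>s\Big]$$
is also nondecreasing.

Under the probability density $2\,\mathbb P\{S_D>s\}f(s)$, the functions $\Gamma$, $\Lambda$ and $\Gamma\Lambda$ have means $2(1-r_k)$, $2\,\mathbb P\{S_D>S\}$ and $2\,\mathbb P\{S_x>S\}$, respectively. Two nondecreasing functions of one variable have nonnegative covariance, which proves (6).

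*Step 3: One round.* Let $Z_k=F_k/w_k(x)$. By (5) and (6),
$$2Z_{k+1}\le\frac{Z_k}{1-r_k}\le Z_k+2r_kZ_k.$$
Since $w_k(y)\le w_k(x)$ for $y\in D$, Lemma A.1 gives
$$2r_kZ_k=2\int_D\mathbb P\{S_y>S_x\}\frac{w_k(y)}{w_k(x)}\,\nu(dy)\le\int_D\rho(x,y)^{2^{k+1}}\nu(dy).$$

*Step 4: All rounds.* Multiply by $2^k$ and sum over $k$, using $Z_0=\nu(D)$:
$$NZ_K\le\int_D\Big(1+\sum_{k<K}2^k\rho^{2^{k+1}}\Big)d\nu\le\int_D\sum_{i=0}^{N-1}\rho^i\,d\nu.$$
The last inequality groups the indices $2^k\le i<2^{k+1}$.

Put $\Sigma=\sum_{i<N}\rho^i$, so that $1-\rho^N=h\Sigma$. Convexity gives $\rho^i\le1-\frac iN(1-\rho^N)$. Summing over $i$ yields $\Sigma\le N-\frac{N-1}2h\Sigma$, that is, $\Sigma\le N\kappa$.

Thus $Z_K\le A(x)$, or equivalently $w_K(x)/F_K\ge1/A(x)$. Integrating over $x\in G$ against $\nu$ proves the proposition. ∎

### B.2 Every coin is one of two (Proposition 3)

*Step 1: A representation of the reservoir.* Let $\lambda(dx)=\nu(dx)/(\omega A(x))$, a probability measure on $G$. Define a measure on triples $(x,y,\sigma)\in G\times D\times\{0,1\}$ by
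$$\lambda(dx)\nu(dy)\ \text{ on }\{\sigma=0\},\qquad\omega\kappa(x,y)\,\lambda(dx)\nu(dy)\ \text{ on }\{\sigma=1\}.$$
The $y$-marginal of the first part is $\nu$ restricted to $D$. The $x$-marginal of the second is $\nu$ restricted to $G$. So this is a probability measure, and the bias that equals $y$ when $\sigma=0$ and $x$ when $\sigma=1$ has law $\nu$.

Generate the $B+1$ coins in this way, and condition on all pairs $(x_i,y_i)$ and on the policy's seed. The labels $\sigma_i$ are then independent, and the odds of $\sigma_i=1$ are
$$o_i=\frac{\omega}{1+t_i},\qquad t_i=\frac{N-1}2h(x_i,y_i)>0.$$
The policy fails exactly when $\sigma_I=0$. It suffices to prove the bound for the conditional probability of this event.

*Step 2: Change to the world without good coins.* Let $\mathbb E_0$ denote expectation when every $\sigma_i$ is zero. Let $\ell_i$ be the likelihood ratio of $x_i$ to $y_i$ on the observed flips of coin $i$. Optional stopping gives $\mathbb E_0\ell_i=1$. Summing over the labels,
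$$\mathbb P\{\sigma_I=0\}=\mathbb E_0\Big[\frac1{1+o_I\ell_I}\prod_i\frac{1+o_i\ell_i}{1+o_i}\Big].$$

*Step 3: One potential bounds both factors.* Put $\Phi=\sum_i\varphi(\ell_i)/t_i$. Lemma A.2(a), together with $o_i\le\omega/t_i$, gives
$$\mathbb E_0\sum_i\log\frac{1+o_i}{1+o_i\ell_i}\le\omega\,\mathbb E_0\Phi.$$
Lemma A.2(b) gives $o_I\ell_I\le\omega+\omega\Phi$, so $\log(1+o_I\ell_I)\le\log(1+\omega)+\omega\Phi$. By Jensen's inequality,
$$\log\mathbb P\{\sigma_I=0\}\ge-\log(1+\omega)-2\omega\,\mathbb E_0\Phi.$$

*Step 4: The cost of a flip.* The potential starts at zero. By Lemma A.2(c), a flip of coin $i$ increases it in conditional expectation by at most $16h(x_i,y_i)/t_i=32/(N-1)$, whichever coin is chosen. Hence $2\,\mathbb E_0\Phi\le\beta$. ∎

### B.3 Combining the two bounds (Theorem 1)

If $\nu(D)=0$ or $\nu(G)=0$, all policies have the same success probability and the claims are immediate. Otherwise Proposition 2 gives $\omega\le p/(1-p)$. The bound in Proposition 3 decreases in $\omega$, which yields (2). Finally, $e^{-u}\ge1-u$ turns (2) into $1-p_\pi(m)\ge1-p-\beta p$, which is (1). ∎

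### B.4 Simple regret (Theorem 4)

Write $F_k(m)=\nu_k\{\theta<m\}$. Then
$$R_N=\int_{-\infty}^{\theta^\star}F_K(m)\,dm,\qquad R_\pi=\int_{-\infty}^{\theta^\star}(1-p_\pi(m))\,dm.$$
Let $m_k=\sup\{m:F_k(m)\le\frac18\}\le\theta^\star$. Left continuity gives $F_k(m_k)\le\frac18$. The better coin wins a match with probability at least $\frac12$, so $F_{k+1}\le F_k$ and $m_k$ is nondecreasing in $k$.

*Step 1: Quantiles are controlled by $R_\pi$.* For $k\ge1$ and $m\in(m_k,\theta^\star)$, apply (2) to the tournament of size $2^k$. Its failure probability exceeds $\frac18$, so $1-p_\pi(m)\ge\frac18\exp(-448B/(2^k-1))$. Integrating over $m$,
$$\theta^\star-m_k\le8R_\pi\exp(2^{10-k}B).\tag{7}$$

*Step 2: The lower tail.* Let $s>0$. The winner of a match lies below $m-s$ only if both coins lie below $m$, or a coin below $m-s$ beats one of bias at least $m$. By Lemma A.1,
$$F_{i+1}(m-s)\le F_i(m)\big(F_i(m)+e^{-2^is^2}\big).$$
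Take $s=2^{1-k/2}$. Since $e^{-4\cdot2^j}\le\frac12\,4^{-2^j}$, induction on $j$ gives $F_{k+j}(m_k-js)\le\frac12\,4^{-2^j}$. Therefore
$$F_K(u_k)\le e^{-N/2^k},\qquad u_k:=m_k-(K-k)2^{1-k/2}.\tag{8}$$
The sequence $u_k$ is nondecreasing for $k\le K$.

*Step 3: High levels.* Choose $k_0$ with $2^{10}B\le2^{k_0}<2^{11}B$, so that $k_0<K$. By (1), $F_K(m)\le1-p_\pi(m)+128B/N$. Using (7),
$$\int_{u_{k_0}}^{\theta^\star}F_K\le R_\pi+\frac{128B}N\Big(8eR_\pi+(K-k_0)2^{1-k_0/2}\Big)\le\Big(1+\frac{CB}N\Big)R_\pi+\frac C{\sqrt N}.$$
The last step uses $B\le2^{k_0}$ and the boundedness of $j2^{-j/2}$, with $j=K-k_0$.

*Step 4: Low levels.* For $2\le k\le k_0$, inequalities (7) and (8), together with $2^{11}B\le N/2$, give
$$\int_{u_{k-1}}^{u_k}F_K\le(\theta^\star-u_{k-1})e^{-N/2^k}\le8R_\pi e^{-N/2^{k+1}}+\frac{(j+1)2^{(j+3)/2}e^{-2^j}}{\sqrt N},$$
where $j=K-k$. Since $e^{-u}\le1/u$, the first terms sum to at most $32R_\pi2^{k_0}/N\le CR_\pi B/N$. The second terms sum to at most $C/\sqrt N$. The levels below $u_1$ contribute at most $e^{-N/2}$, because $F_K$ vanishes below zero. Adding these contributions to Step 3 proves the theorem. ∎

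## C The logarithm cannot be removed

### C.1 Scales compete for one budget (Theorem 5)

Let $\mathbb P_0$ be the law of the transcript when all coins are fair, and encode flips as signs $\xi=\pm1$. For $\varepsilon=2^{-j}\le\frac14$, the running likelihood ratio of coin $i$ is $\ell_i=\prod(1+2\varepsilon\xi)$, the product being over its flips.

Call the coin *flagged at scale $j$* once $\ell_i$ leaves $(\frac12,2)$. Let $\tilde\ell_i\in(\frac14,3)$ be the ratio frozen at that moment, or its final value if the coin is never flagged. Let $M_j$ be the number of coins flagged at scale $j$.

*Step 1: Flags are expensive.* Suppose a coin has $n$ flips with signed sum $X$. Then
$$|\log\ell_i|=\big|X\operatorname{artanh}(2\varepsilon)+\tfrac n2\log(1-4\varepsilon^2)\big|\le3\varepsilon|X|+3\varepsilon^2n.$$
Let $Q_i$ be the total number of flips of coin $i$ plus the running maximum of its $X^2$. This quantity does not depend on $j$.

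A flag at scale $j$ forces $\varepsilon\sqrt{Q_i}\ge\frac16$, since $\frac12+\frac1{12}<\log2$. The values $4^j$ of the scales at which coin $i$ is flagged therefore sum to at most $\frac43\cdot36Q_i$. Under $\mathbb P_0$ each signed sum is a martingale, so Doob's $L^2$ inequality gives $\sum_i\mathbb E_0Q_i\le5T$. Hence
$$\sum_{j\ge2}4^j\,\mathbb E_0M_j\le240T.\tag{9}$$

*Step 2: A hybrid experiment.* Fix $j$ and $\alpha$. Under $\tilde{\mathbb P}$, coins are heavy independently with probability $\alpha$, but a heavy coin becomes fair once it is flagged. The hybrid and the true experiment agree on the event that no heavy coin is flagged. So $V(\alpha,\varepsilon)$ is at most the $\tilde{\mathbb P}$-probability that the output or some flagged coin is heavy.

Under $\tilde{\mathbb P}$ and given the transcript, coin $i$ is heavy with probability $\alpha\tilde\ell_i/(1-\alpha+\alpha\tilde\ell_i)\le3\alpha$. Therefore
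$$V(\alpha,\varepsilon)\le\tilde{\mathbb E}\min\{1,3\alpha(1+M_j)\}\le3\alpha(1+\mathbb E_0M_j)+\mathrm{TV}(\mathbb P_0,\tilde{\mathbb P}),$$
where the total variation distance is between the laws of the transcript.

*Step 3: The hybrid looks fair.* The transcript has likelihood ratio $d\tilde{\mathbb P}/d\mathbb P_0=\prod_i(1+\alpha(\tilde\ell_i-1))$. Under $\mathbb P_0$, each $\tilde\ell_i$ is the final value of a mean-one martingale. Every flip adds conditional variance at most $16\varepsilon^2$ to one of these martingales. Since $-\log(1+u)\le-u+u^2$ for $u\ge-\frac12$,
$$\mathrm{KL}(\mathbb P_0\Vert\tilde{\mathbb P})\le\alpha^2\sum_i\mathbb E_0(\tilde\ell_i-1)^2\le16\alpha^2\varepsilon^2T.$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\tilde{\mathbb P})\le3\alpha\varepsilon\sqrt T$.

*Step 4: Summation.* Steps 2 and 3 show that
$$\mathrm{eff}_j\le\frac3T\big(4^j+4^j\,\mathbb E_0M_j+2^j\sqrt T\big).$$
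Sum over $4^j\le T$ and use (9). The total is at most $3(\frac43+240+2)=730$. ∎

### C.2 The competitive ratio (Corollary 6)

*Lower bound.* Let $N$ be the largest power of two with $N\log_2N\le T$. Then $N-1\ge T/(8\log_2T)$, and (1) gives
$$\mathrm{CR}(T,B)\ge\Big(1+\frac{512B\log_2T}T\Big)^{-1}.$$

*Upper bound.* The ratio is at most one and is nondecreasing in $T$. We may therefore assume that $16\le T\le B^2$ and $B\ge16\cdot264$. The set
$$\mathcal J=\{j\ge2:4^j\le\min(T,B/264)\}$$
then has at least $c\log T$ elements.

Put $H=B/132$ and $\alpha_j=4^j/H\le\frac12$. By (4), for each instance $(\alpha_j,2^{-j})$ some policy with budget $B$ succeeds with probability at least $\frac12$. For any policy with budget $T$, Theorem 5 gives $\sum_{j\in\mathcal J}V(\alpha_j,2^{-j})\le730T/H$. One of these probabilities is at most $CT/(B\log T)$.

*Simple regret.* Suppose that $T=o(B\log B)$, and assume without loss of generality that $T\ge B$. Fix $\eta\in(0,1)$ and repeat the argument with $H=\eta B/66$ and the scales $4^j\le\sqrt B$. Some instance has $V=o(1)$, and so has simple regret $(1-o(1))\varepsilon$. On that instance $\varepsilon\ge B^{-1/4}$, so the informed policy in (4) has $R_\pi+B^{-1/2}\le(\eta+o(1))\varepsilon$. Since $\eta$ is arbitrary, no uniform bound holds. ∎

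## D The most biased coin (Theorem 7)

*Part (i), Step 1: The algorithm.* Set
$$\gamma_j=2^{-j-3},\qquad L_b=2\log(4^{b+1}/\delta),\qquad U_{b,j}=\lceil(q_j+1/b)2^b\rceil.$$
In phase $b=1,2,\dots$, do the following for each $j\ge1$ with $L_b/\gamma_j^2\le2^b$.

1. Flip $\lceil L_b/\gamma_j^2\rceil$ fresh coins once each, and let $\hat\mu$ be the fraction of heads.
2. Run $\mathrm{Scan}(\hat\mu+2\gamma_j,\gamma_j,L_b,U_{b,j})$ on fresh coins. If it accepts a coin, output that coin and stop.

Phase $b$ uses at most $b/2$ scales, so $\sum_jU_{b,j}\le2^{b+1}$. The values $L_b/\gamma_j^2$ grow geometrically in $j$, so the phase makes at most $2^{b+3}$ flips.

*Step 2: Correctness.* Call an estimate *accurate* if $|\hat\mu-(\mu+\alpha\varepsilon)|\le\gamma_j$. By Hoeffding's inequality, this fails with probability at most $2e^{-2L_b}$. An accurate estimate ensures the first condition of Lemma A.3. Phase $b$ therefore outputs a light coin with probability at most
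$$be^{-2L_b}+2^{b+1}e^{-L_b/2}\le2^{b+2}e^{-L_b/2}=\delta2^{-b}.$$
These bounds sum to $\delta$.

*Step 3: Running time.* Let $j=\lceil\log_2(1/\varepsilon)\rceil$, so that $\varepsilon/16<\gamma_j\le\varepsilon/8$. Since $\alpha\le\frac12$, an accurate estimate at this scale ensures both conditions of Lemma A.3. The algorithm hence stops in phase $b$ with conditional probability at least $\frac34$ whenever
$$2^b\ge256L_b/\varepsilon^2\qquad\text{and}\qquad(q_j+1/b)2^b\ge2^{13}H.$$
Both conditions hold for all $b\ge b^\star$, for some $b^\star$ with
$$2^{b^\star}\le C\Big(H\min\{\log H,1/q_j\}+\frac{\log(2/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\Big).$$
The term $\varepsilon^{-2}\log(2/\varepsilon)$ is absorbed by the first one, because $H\ge2/\varepsilon^2$ and $1/q_j\ge j$. Finally,
$$\mathbb E\tau\le\sum_b2^{b+3}\,4^{-(b-b^\star)_+}\le C\,2^{b^\star}.$$

*Part (ii), first bound.* If $\mathbb E\tau\le T/2$ on an instance, the algorithm truncated at $T$ flips succeeds there with probability at least $\frac12-\delta\ge\frac14$.

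Consider the $J\ge c\log H$ instances with $\varepsilon=2^{-j}$ and $\alpha=4^j/H$, where $16\le4^j\le H/2$. Let $\bar\tau$ be the largest of their expected running times, which we may assume finite, and let $T=\lceil\max\{H,2\bar\tau\}\rceil$. Theorem 5 gives $JH/(4T)\le730$. For large $H$, this forces $\bar\tau\ge cH\log H$.

*Part (ii), second bound.* We use the following change of measure [13, Lemma 1], where $\mathrm{kl}$ is the binary relative entropy. Suppose two experiments differ only in the bias of coin $i$, which is $x$ under $\mathbb P$ and $y$ under $\mathbb P'$, and let $\tau_i$ count the flips of that coin. Then every event $E$ determined at an almost surely finite stopping time satisfies
$$\mathbb E[\tau_i]\,\mathrm{kl}(x\Vert y)\ge\mathrm{kl}(\mathbb P(E)\Vert\mathbb P'(E)).$$
By convexity, this remains true when the other biases are random with the same law in both experiments.

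Let $a_i$ and $b_i$ be the probabilities of $\{I=i\}$ given that coin $i$ is heavy and light, respectively. Since $\mathrm{kl}(\frac12+\varepsilon\Vert\frac12)\le4\varepsilon^2$,
$$4\varepsilon^2\,\mathbb E[\tau_i\mid i\text{ heavy}]\ge\mathrm{kl}(a_i\Vert b_i)\ge a_i\log(a_i/b_i)-a_i.$$
The success probability $V\ge1-\delta$ satisfies $V=\alpha\sum_ia_i$ and $1-V=(1-\alpha)\sum_ib_i$. Multiply the display by $\alpha$, sum over $i$, and apply the log-sum inequality:
$$4\varepsilon^2\,\mathbb E\tau\ge V\Big(\log\frac{V(1-\alpha)}{(1-V)\alpha}-1\Big)\ge\frac78\Big(\log\frac{1-\delta}\delta-1\Big)\ge\frac13\log\frac1\delta.$$

*Part (iii).* Fix $J$, take $T$ large, and put $\alpha_j=2g_j4^j/T$ for $2\le j\le J$. Each of these instances has $\mathbb E\tau\le T/2$. The algorithm truncated at $T$ flips therefore has $\mathrm{eff}_j\ge1/(8g_j)$. Theorem 5 gives $\sum_{j=2}^J1/g_j\le5840$, and we let $J\to\infty$. ∎

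## References

[1] M. Aziz, K. Jamieson, J. Aslam. Pure-exploration for infinite-armed bandits with general arm reservoirs. arXiv:1811.06149, 2018.

[2] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

[3] A. Carpentier, M. Valko. Simple regret for infinitely many armed bandits. *ICML*, 2015.

[4] K. Chandrasekaran, R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

[5] R. de Heide, J. Cheshire, P. Ménard, A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.

[6] M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.

[7] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[8] X.-Y. Gong, M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

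[9] K. Jamieson, D. Haas, B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

[10] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

[11] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[12] J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.

[13] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[14] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.

[15] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

[16] M. Malloy, G. Tang, R. Nowak. The sample complexity of search over multiple populations. *IEEE Transactions on Information Theory*, 2013.

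[17] Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.
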